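# Joint flow maps: the limits of schedule-independent generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint diffusion gives every token its own noise level, and with the exact score all denoising schedules generate the same distribution. We ask whether they can also generate the same *sample* from the same noise, as a flow map with vector-valued time would. We consider arbitrary deterministic samplers that act only on the partially denoised image and leave a token untouched when its time does not change.

Our main result is a worst-case lower bound. For certain distributions on binary images with $N$ sufficiently large tokens, generate a uniformly random set of tokens first. The total variation error of the intermediate state, plus the probability that the final image changes, is then at least $1-O(N^{-1/10})$ on average. The constant $1$ is optimal.

For data made of many i.i.d. sites over a finite alphabet, we show that all autoregressive orders can be reconciled with vanishing KL error per pixel exactly when the *dual* of the entropy polymatroid of one site is almost entropic. This always holds for three tokens and can fail for five.

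Finally, exact flow maps with intermediate noise levels force independent tokens when the data have finite support, or when the maps are smooth on a box of times and the data are a finite mixture of products. In contrast, every continuous density has an exact measurable flow map on every finite time grid.

## 1 Introduction

Diffusion models generate data by reversing a noising process. In joint diffusion [2, 3] each token has a separate time, so that one model can follow many schedules. AsyncPatch Diffusion, by Papa et al. [1], applies this idea to regions of an image. Its Lemma 1, adapted from [2], says that at the optimum every schedule ends at the data distribution. Synchronous and autoregressive generation thus become two ways of running one model.

This is a statement about distributions, and distillation usually asks for more. Consistency models and flow maps [4, 5] are trained so that one long jump agrees with successive shorter jumps on the same input. With a vector of times, that condition says that *the final image does not depend on the schedule*. Papa et al. list distillation as a direction for future work, so it is natural to ask whether their lemma can be strengthened in this way.

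For the exact DDIM sampler the answer is easily seen to be no. Tokens generated first depend only on their own noise, so agreement between all orders makes the tokens independent. However, a student does not have to use its teacher's coupling. Suppose the data are two copies of a fair sign, and generate

$$x_1=x_2=\operatorname{sign}(z_1z_2).$$

Whichever token is generated first is independent of the remaining noise, as it should be, and the other token copies it. Both orders give the same sample although the tokens are fully dependent. A lower bound has to cover every construction of this kind.

Our contributions are as follows.

1. We prove that, in the worst case over binary images with many large tokens, the marginal error and the probability of disagreement sum to almost one (Theorem 1). No restriction is placed on the size or regularity of the sampler.
2. For i.i.d. sites over a finite alphabet, we characterize when autoregressive orders can be reconciled at vanishing cost per pixel (Theorem 2). The criterion gives an operational meaning to polymatroid duality.
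3. We rule out exact flow maps with intermediate noise levels for dependent data of finite support, and smooth ones for dependent finite mixtures of products. We construct measurable ones on finite grids for every continuous density (Theorem 3).

## 2 Joint flow maps

The data $\mathbf x=(x_1,\dots,x_N)\sim p$ consist of $N\ge2$ tokens, each a real vector. For $\mathbf t\in[0,1]^N$, let $p_{\mathbf t}$ be the law of $(\alpha_{t_i}x_i+\sigma_{t_i}\epsilon_i)_{i\le N}$, with independent standard Gaussian $\epsilon_i$. The coefficients are continuous and positive on $(0,1)$, the ratio $\alpha_t/\sigma_t$ is strictly decreasing, $(\alpha_0,\sigma_0)=(1,0)$ and $(\alpha_1,\sigma_1)=(0,1)$. We write $\varphi$ for a standard Gaussian law and $\bar S=[N]\setminus S$. Logarithms are in base two.

> **Definition 1 (Local sampler and joint flow map).** A *local sampler* on a set of time vectors is a family of Borel maps $X_{\mathbf t\to\mathbf s}$, for $\mathbf s\le\mathbf t$, that leave token $i$ unchanged whenever $s_i=t_i$. It is a *joint flow map* if, in addition:
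>
> - **Marginals.** $X_{\mathbf t\to\mathbf s}$ pushes $p_{\mathbf t}$ to $p_{\mathbf s}$.
> - **Consistency.** $X_{\mathbf s\to\mathbf r}\circ X_{\mathbf t\to\mathbf s}=X_{\mathbf t\to\mathbf r}$ holds $p_{\mathbf t}$-almost everywhere.

Each map may read the whole state and use any number of network evaluations. A sampler that is local for pixels is local for every grouping of pixels into tokens.

Our quantitative lower bounds use only two-stage autoregressive schedules. For a mask $S\subseteq[N]$, let $\mathbf t(S)$ be $0$ on $S$ and $1$ elsewhere. Starting from $\mathbf z\sim\varphi$, put

$$\mathbf y^S=X_{\mathbf 1\to\mathbf t(S)}(\mathbf z),\qquad \hat{\mathbf x}^S=X_{\mathbf t(S)\to\mathbf 0}(\mathbf y^S).$$

Thus $\hat{\mathbf x}^S$ is the image obtained by generating $S$ first, and $\hat{\mathbf x}^\emptyset=\mathbf y^{[N]}$ is the image obtained in one jump. For data over a finite alphabet, $\operatorname{dist}$ counts the pixels that differ after rounding to that alphabet. Define

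$$\operatorname{err}(S)=\operatorname{TV}\big(\operatorname{Law}(\mathbf y^S),\,p_{\mathbf t(S)}\big),$$

and let $\operatorname{dis}(S)$ be the probability that $\hat{\mathbf x}^S$ and $\hat{\mathbf x}^\emptyset$ differ in more than a tenth of the pixels of some token.

We start from an identity that describes the noise conditionally on the image. It is proved in Appendix A.

> **Lemma 1 (Entropy of the noise given the image).** For each $n$ in an infinite set, let $\xi$ be a finite-valued random variable, jointly distributed with $\mathbf z=(z_1,\dots,z_N)$. Suppose that $\operatorname{KL}(\operatorname{Law}(\mathbf z)\|\varphi)=o(n)$ and that $H(\xi\mid z_{\bar S})/n\to f(S)<\infty$ for all $S$. Then there are finite-valued functions $u_i$ of $z_i$ such that, for all $T\subseteq[N]$,
> $$\frac1nH(u_T\mid\xi)=\frac1n\sum_{i\in T}H(u_i)+f(\bar T)-f([N])+o(1).\tag{1}$$

For a joint flow map, $f(S)$ is the entropy rate of the tokens in $S$. Because of the complement in (1), information inequalities for the noise become dual inequalities for the data. Kaced [8] showed that such dual inequalities can fail. This leads to our main result.

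> **Theorem 1 (Sharp lower bound).** There is an absolute constant $C$ with the following property. For every multiple $N$ of five and every $n\ge n_0(N)$, there is a distribution on binary images with $N$ tokens of $40n$ pixels for which every local sampler satisfies
> $$2^{-N}\sum_{S\subseteq[N]}\big(\operatorname{err}(S)+\operatorname{dis}(S)\big)\ \ge\ 1-CN^{-1/10}.$$

The constant $1$ cannot be raised. An exact transport chosen separately for each mask has $\operatorname{err}\equiv0$, and generating every token from its own noise has $\operatorname{dis}\equiv0$. So, on these distributions, no sampler does appreciably better than one that abandons a requirement altogether.

The proof is in Appendix B. A violated inequality shows only that *some* mask fails. We pass to *almost every* mask using submodularity and anti-concentration.

We next show that duality is the only obstruction at the scale of a constant cost per pixel. The *entropy function* of finite-valued variables $(\xi_1,\dots,\xi_N)$ is $h(S)=H(\xi_S)$. A set function is *almost entropic* if it is a limit of entropy functions. The *dual* of $h$ is

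$$h^*(T)=\sum_{i\in T}h(\{i\})+h(\bar T)-h([N]).$$

> **Theorem 2 (Characterization by duality).** Let $\mu$ be a law on $\mathcal A^N$, with $\mathcal A\subset\mathbb R$ finite and no constant coordinate, and let $h$ be its entropy function. Draw $n$ independent sites from $\mu$, and let token $i$ consist of their $i$-th coordinates. Put
> $$c_n=\inf\ \max_{S}\Big[\operatorname{KL}\big(\operatorname{Law}(\mathbf y^S)\,\|\,p_{\mathbf t(S)}\big)+\mathbb E\operatorname{dist}(\hat{\mathbf x}^S,\hat{\mathbf x}^\emptyset)\Big],$$
> where the infimum is over local samplers on $\{0,1\}^N$.
>
> 1. If $h^*$ is almost entropic, then $c_n=o(n)$. This rate is attained by samplers for which all autoregressive schedules started from the same noise return exactly the same image.
> 2. Otherwise $c_n=\Theta(n)$.
>
> The first case always holds when $N\le3$. The second occurs for $N=5$ and $\mathcal A=\{0,1\}$.

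In the second case, the optimal cost has the same order as that of always returning one fixed image. The proof is in Appendix C.

## 3 Intermediate noise levels and distillation

### 3.1 Exact flow maps

The sign example uses only the times $0$ and $1$. Once intermediate times are allowed, existence depends on the data and on the regularity of the maps.

> **Theorem 3 (Rigidity and flexibility).** Let $\mathcal T\subset[0,1]$ be a finite set containing $0$, $1$ and at least one other time.
>
> **(a)** If $p$ has finite support, a joint flow map on $\mathcal T^N$ exists if and only if the tokens are independent.
>
> **(b)** Let $p$ have finite second moment and be a finite mixture of distributions with independent tokens. Suppose a joint flow map on a box $\prod_i[\ell_i,r_i]$, with $0<\ell_i<r_i\le1$, consists of $C^1$ diffeomorphisms and is pointwise continuous in the times. Then the tokens are independent.
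>
> **(c)** If $p$ has a continuous density, a joint flow map on $\mathcal T^N$ exists.

The proof is in Appendix D. Part (b) covers empirical distributions and finite Gaussian mixtures with diagonal covariances, and it holds on arbitrarily small boxes. For such data with dependent tokens, consider any ODE $\mathrm dz_i=v_i(\mathbf z,\mathbf t)\,\mathrm dt_i$ with globally Lipschitz $C^1$ velocities and the correct marginals. Its solution must depend on the schedule, whether or not the velocities come from the score.

### 3.2 What remains possible

**Fixing the scheduler.** Our bounds concern agreement between different schedules. They do not restrict distillation that imposes consistency along one schedule at a time.

**Keeping a global seed.** For finite data, attach an independent unit exponential $E_{\mathbf x}$ to every image. At each autoregressive stage, copy tokens from the image that minimizes $E_{\mathbf x}/p(\mathbf x)$ among those agreeing with the clean tokens. This is the Gumbel-max trick [16]. All orders agree, and the marginals are exact after averaging over the seed. The assumption that the partially denoised image is the sampler's entire state is therefore essential.

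## 4 Related Work

The closest work on distillation is that of Lee et al. [6], who construct flow maps for asynchronous flows under a given scheduler, prescribed or adaptive. Their semigroup condition holds along that scheduler. We study whether it can hold across schedules. To our knowledge, neither a lower bound nor an existence criterion was known for this question.

**Diffusion with several times.** Joint scores and schedule-independent marginals are developed in [1, 2]. Sahoo et al. [7] observe that the ELBO of a learned model can depend on a multivariate schedule. The obstruction studied here persists when the data distribution is known exactly.

**Information inequalities.** Kaced [8] proved that almost entropic functions are not closed under duality, using the inequality of Makarychev et al. [10]. Csirmaz [9] applied this to secret sharing. Our five-bit distribution is Kaced's example, with its probabilities changed so that it can be checked by hand. What is new is the equivalence with sampling and the amplification to almost all masks.

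**Constructions.** Theorem 2 uses two standard devices: representing entropies by type classes, as in [13], and covering by random translates. Theorem 3(c) uses additive secret sharing in low-order binary digits.

## 5 Conclusion

Joint diffusion is schedule-independent in distribution. For local deterministic samplers, this cannot in general be improved to agreement between samples, even approximately. For autoregressive generation of i.i.d. sites, the obstruction at linear scale is exactly polymatroid duality.

Theorem 1 is a worst-case statement, and we have not bounded $n_0(N)$. Our marginal errors are total variation and KL, and the results do not give Wasserstein lower bounds. The constructions are not efficient. It remains to determine the best rate in Theorem 1, and whether Theorem 3(b) holds beyond finite mixtures.

## A Proofs of the Lemmas

### A.1 Results used

Besides textbook facts, we use the following.

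- **(F1)** [10] Any five finite-valued random variables satisfy
$$I(b;c)\le I(a;b|c)+I(a;c|b)+I(b;c|a)+I(b;c|d)+I(b;c|e)+I(d;e).$$
By averaging, this also holds with every term conditioned on a further variable.
- **(F2)** [11] Almost entropic functions form a closed convex cone. For $N\le3$ it contains every polymatroid, that is, every nondecreasing submodular function vanishing at $\emptyset$.
- **(F3)** [12; see also 9, §2.1] If $g$ is almost entropic, so is its tight part
$$g^{\downarrow}(T)=g(T)-\sum_{i\in T}\big(g([N])-g([N]\setminus\{i\})\big).$$
- **(F4)** [14] Take $l$ independent variables, each uniform on two values at distance at least $\theta$. Their sum lies in a given interval of length less than $\theta$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}$.
- **(F5)** [15] If an integral domain is a finitely generated $\mathbb C$-algebra, its units modulo $\mathbb C^\times$ form a finitely generated group.

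### A.2 Proof of Lemma 1

By martingale convergence, we can quantize each $z_i$ to a finite-valued $u_i$ so finely that $0\le H(\xi|u_T)-H(\xi|z_T)\le1$ for all $T$. Since $\varphi$ is a product measure,

$$0\le\sum_{i\in T}H(u_i)-H(u_T)\le \operatorname{KL}(\operatorname{Law}(\mathbf z)\|\varphi)=o(n).$$

Substituting both estimates into $H(u_T|\xi)=H(u_T)+H(\xi|u_T)-H(\xi)$ gives (1). ∎

### A.3 The dual inequality

We write unions by juxtaposition. For distinct $i,j\notin R$, put

$$\partial_{ij}f(R)=f(Ri)+f(Rj)-f(Rij)-f(R).$$

For an entropy function this is a conditional mutual information. For five distinct indices $a,b,c,d,e\notin R$, put

$$\begin{aligned}\Lambda_R(f)={}&\partial_{ab}f(Rde)+\partial_{ac}f(Rde)+\partial_{bc}f(Rde)+\partial_{bc}f(Rae)\\&+\partial_{bc}f(Rad)+\partial_{de}f(Rabc)-\partial_{bc}f(Rade).\end{aligned}$$

> **Lemma 2.** The function $f$ in Lemma 1 is nondecreasing and submodular, and every $\Lambda_R(f)$ is nonnegative. If $f$ is an entropy function $h$, then $h^*$ is almost entropic.

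*Proof.* Monotonicity holds because conditioning reduces entropy. Taking second differences in (1) removes the additive term and gives

$$\partial_{ij}f(R)=\lim\tfrac1n I\big(u_i;u_j\mid\xi,u_{\overline{Rij}}\big)\ge0.$$

Apply (F1) to $u_a,\dots,u_e$, conditioned on $(\xi,u_{\overline{Rabcde}})$. By the last display its limit, term by term, is $\Lambda_R(f)\ge0$.

The function $g_n(T)=H(u_T|\xi)/n$ is almost entropic by (F2). If $f=h$, then (1) says that $g_n$ is $h^*$ plus an additive function plus $o(1)$. Taking the tight part is linear, annihilates additive functions and fixes $h^*$. Hence $g_n^\downarrow\to h^*$, and (F3) completes the proof. ∎

> **Lemma 3 (after Kaced).** Let $a,b$ be independent fair bits. Independently, let $c=b$ with probability $1/3$ and $c=1-b$ otherwise. Let $d$ and $e$ be the indicators of $(a,b,c)=(0,0,1)$ and $(a,b,c)=(0,1,0)$. The entropy function $h_0$ of this law $\mu_0$ satisfies
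> $$\Lambda_\emptyset(h_0)=-\Delta,\qquad \Delta=\tfrac32\log3-\tfrac73>0.$$

*Proof.* The probabilities are as follows.

| $abc$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $12\mu_0$ | 1 | 2 | 2 | 1 | 1 | 2 | 2 | 1 |

Given $d=e=0$ the bits $a,b,c$ are pairwise independent, and given any other value of $(d,e)$ they are constant. So the first three terms vanish. Also $I(d;e|a,b,c)=0$.

Put $J=10-6\log3$. The event $a=1$ has probability $1/2$, and on it $I(b;c)=\frac53-\log3$. It therefore contributes $J/12$ to each remaining term.

On $a=d=0$, the pair $(b,c)$ takes the values $00,11,10$ with weights $1,1,2$. This contributes $\frac13(\frac52-\frac32\log3)=J/12$ to $I(b;c|a,d)$. The event $a=e=0$ is symmetric. On $a=d=e=0$, the bits $b,c$ are equal and fair, contributing $2/12$ to $I(b;c|a,d,e)$.

Thus $\Lambda_\emptyset(h_0)=(2J+2J-J-2)/12=-\Delta$. Positivity of $\Delta$ is the inequality $3^9>2^{14}$. ∎

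### A.4 From marginals to entropies

> **Lemma 4.** Let $\nu$ be a fixed law on a finite set. If $\operatorname{KL}(\operatorname{Law}(\xi,w)\,\|\,\nu^{\otimes n}\otimes\varphi)=o(n)$, then $H(\xi|w)=nH(\nu)+o(n)$.

*Proof.* Let $\bar\nu$ be the average of the $n$ marginals of $\xi$. By the chain rule and convexity, $n\operatorname{KL}(\bar\nu\|\nu)=o(n)$. So $\bar\nu$ is supported in the support of $\nu$ and tends to $\nu$, which gives $-\mathbb E\log\nu^{\otimes n}(\xi)=nH(\nu)+o(n)$. This quantity exceeds $H(\xi|w)$ by $\mathbb E\operatorname{KL}(\operatorname{Law}(\xi|w)\|\nu^{\otimes n})=o(n)$. ∎

## B Proof of Theorem 1

We first outline the argument. Let $N=5m$, split $[N]$ into $m$ groups of five, and let $h$ be the entropy function of $\mu=\mu_0^{\otimes m}$. In B.1 we show that a function satisfying the inequalities of Lemma 2 agrees with $h$ on few masks. In B.2 we condition a sampler on the set of masks where it succeeds, and obtain such a function that agrees with $h$ on all of them.

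### B.1 Agreement on few masks

> **Proposition 1.** Let $f:2^{[N]}\to[0,N]$ be nondecreasing and submodular. Suppose $\Lambda_R(f)\ge0$ for each group and each $R$ disjoint from it. Then $f(S)=h(S)$ for at most a fraction $C_0N^{-1/10}$ of all $S$, where $C_0$ is absolute.

*Proof.* We may assume $m\ge2$. Put $\psi=f-h$ and $\theta=\Delta/14$.

**Step 1: every group changes $\psi$.** Fix a group and the part $R$ of the mask outside it. By Lemma 3, $\Lambda_R(\psi)\ge\Delta$. This expression is a sum of 14 differences of values of $\psi$. Hence two of the 32 choices inside the group give values at distance at least $\theta$.

**Step 2: different groups interact weakly.** Let $\bar f_l$ be the average of $f$ over sets of size $l$, and put $\delta_l=\bar f_{l+1}-\bar f_l\ge0$. Choose distinct $i,j$ uniformly, and then $R\subseteq[N]\setminus\{i,j\}$ uniformly. We have

$$\mathbb E\big[\partial_{ij}f(R)\,\big|\,|R|=l\big]=\delta_l-\delta_{l+1}\ge0.$$

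So $\delta_l$ is nonincreasing and $(l+1)\delta_l\le N$. Telescoping over $l\ge N/4$ gives

$$\mathbb E\,\partial_{ij}f(R)\le N\,\mathbb P(|R|<N/4)+4\max_l\mathbb P(|R|=l)=O(N^{-1/2}).$$

The indices lie in different groups with probability at least $1/2$, and in that case $\partial_{ij}h=0$. Therefore

$$\mathbb E\big[\,|\partial_{ij}\psi(R)|\ \big|\ i,j\text{ in different groups}\big]=O(N^{-1/2}).\tag{2}$$

**Step 3: resampling is almost additive.** Draw independent uniform masks $S,S'$ and a uniform list of $k=\lfloor N^{1/5}\rfloor$ distinct groups. Let $S''$ agree with $S'$ on these groups and with $S$ elsewhere, so that $S''$ is uniform. Let $Y_r$ be the change in $\psi(S)$ when only the $r$-th listed group is replaced. Write

$$\psi(S'')=\psi(S)+\sum_{r=1}^kY_r+E.$$

Replacing indices one at a time expresses $E$ as a sum of $25\binom k2$ mixed second differences, one for each pair $i,j$ in different listed groups. Each is zero or $\pm\partial_{ij}\psi(R)$ for a hybrid $R$ of $S$ and $S'$. Given the list, that hybrid is uniform. Averaging over the list and using (2) gives $\mathbb E|E|=O(k^2N^{-1/2})$.

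**Step 4: anti-concentration.** Condition on $S$ and the list. The $Y_r$ are then independent. For each listed group, mark two choices supplied by Step 1. The number $l$ of listed groups in which $S'$ makes a marked choice is binomial with parameters $k$ and $1/16$.

Condition also on which groups these are and on the choices in the others, and apply (F4). It follows that

$$\mathbb P\Big(\Big|\psi(S)+\sum_rY_r\Big|\le\theta/4\Big)\le\mathbb E(l+1)^{-1/2}=O(k^{-1/2}).$$

With Markov's inequality for $|E|>\theta/4$, we get

$$\mathbb P(\psi(S'')=0)=O(k^{-1/2}+k^2N^{-1/2})=O(N^{-1/10}).\qquad∎$$

### B.2 Concluding the proof of Theorem 1

**The distribution.** Put $D=40n$. The binary entropy of $2/5$ is less than $39/40$. So the Gilbert–Varshamov bound gives an encoding of $\{0,1\}^n$ in $\{0,1\}^D$ with minimum distance greater than $2D/5$. Draw $n$ independent sites from $\mu$, and let token $i$ be the encoding of their $i$-th coordinates.

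Fix $N$ and put $\eta=2C_0N^{-1/10}$. We may assume $3\eta<1$. Suppose that for infinitely many $n$ some local sampler has average $\operatorname{err}+\operatorname{dis}$ at most $1-3\eta$. We derive a contradiction, which proves the theorem with $C=6C_0$.

**Step 1: fix the successful masks.** Let $q_S$ be the law of $\mathbf y^S$. Call a state *plausible* if its clean tokens are codewords and the density of $q_S$ there is at most $1/\eta$ times that of $p_{\mathbf t(S)}$. Densities are taken with respect to the sum of the two laws. Implausible states have $p_{\mathbf t(S)}$-mass at most $\eta$, and hence $q_S$-mass at most $\operatorname{err}(S)+\eta$.

Call $S$ *successful* for $\mathbf z$ if $\mathbf y^S$ is plausible and $\hat{\mathbf x}^S$ is within distance $D/10$ of $\hat{\mathbf x}^\emptyset$ in every token. The expected fraction of successful masks is at least $2\eta$. So this fraction is at least $\eta$ with probability at least $\eta$.

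By the pigeonhole principle, some family $\mathcal F$ of at least $\eta2^N$ masks is entirely successful on an event $G$ of probability at least $\beta=\eta2^{-2^N}$. Pass to a subsequence on which $\mathcal F$ is the same. From now on all laws and entropies are conditioned on $G$. In particular, $\operatorname{KL}(\operatorname{Law}(\mathbf z)\|\varphi)\le\log(1/\beta)$, which does not depend on $n$.

**Step 2: decode a common image.** Let $U$ be the union of the masks in $\mathcal F$. If $i\in S\in\mathcal F$, locality gives $\hat x_i^S=y_i^S$, which is a codeword. So for each $i\in U$, the token $\hat x_i^\emptyset$ is within $D/10$ of a unique codeword. Let $\xi_i$ be its message and put $\xi=(\xi_i)_{i\in U}$.

For $S\in\mathcal F$, the state $\mathbf y^S$ therefore consists of the encodings of $\xi_S$ and the noise $z_{\bar S}$. Moreover, for each $i\in U$, the token $\hat x^S_i$ is within $D/5$ of the encoding of $\xi_i$, so it determines $\xi_i$. Since $\hat{\mathbf x}^S$ is a function of $\mathbf y^S$, the variable $\xi$ is a function of $(\xi_S,z_{\bar S})$.

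**Step 3: compute the entropies.** By plausibility, the law of $(\xi_S,z_{\bar S})$ has density at most $1/(\eta\beta)$ with respect to $\mu_S^{\otimes n}\otimes\varphi$. Step 2 and Lemma 4 give

$$H(\xi|z_{\bar S})=H(\xi_S|z_{\bar S})=nh(S)+o(n)\qquad(S\in\mathcal F).$$

Pass to a further subsequence on which $H(\xi|z_{\bar S})/n$ converges to some $f(S)\in[0,N]$ for every $S$. By Lemma 2, Proposition 1 applies to $f$. But $f=h$ on $\mathcal F$, which contains a fraction at least $\eta>C_0N^{-1/10}$ of the masks. This is the contradiction. ∎

## C Proof of Theorem 2

### C.1 Necessity

Suppose some samplers have cost $o(n)$ along a subsequence. Put $\xi=\hat{\mathbf x}^\emptyset=\mathbf y^{[N]}$, and let $\xi^S$ be the clean part of $\mathbf y^S$. These variables take values in the data alphabet, since the KL errors are finite.

The image $\hat{\mathbf x}^S$ is a function of $(\xi^S,z_{\bar S})$, contains $\xi^S$, and has expected distance $o(n)$ from $\xi$. Fano's inequality, applied pixel by pixel, gives

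$$H(\xi\mid\xi^S,z_{\bar S})=o(n),\qquad H(\xi^S\mid\xi)=o(n).$$

Expanding $H(\xi,\xi^S|z_{\bar S})$ in both orders and applying Lemma 4 yields

$$H(\xi|z_{\bar S})=H(\xi^S|z_{\bar S})+o(n)=nh(S)+o(n).$$

By Lemma 2, $h^*$ is almost entropic and every $\Lambda_R(h)$ is nonnegative.

Hence $\liminf c_n/n>0$ whenever $h^*$ is not almost entropic. By Lemma 3, the same conclusion holds for $\mu_0$. Always returning one image of the support shows that $c_n=O(n)$.

### C.2 Construction

Assume that $h^*$ is almost entropic, and fix $\delta\in(0,1)$. We take $n$ large. Implicit constants depend only on $\mu$, and $a\approx b$ means $|\log(a/b)|=O(\delta n)$.

**Step 1: a set with the dual projections.** Choose finite-valued variables whose entropy function is within $\delta$ of $h^*$. Let $A$ be a joint type class of length $n$ whose type tends to their law. Its projections satisfy $|A_T|\approx2^{nh^*(T)}$. By permutation symmetry, all fibers of $A\to A_T$ have the same size.

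Since $h^*(\{i\})\le h(\{i\})$, we can embed $A_{\{i\}}$ in a cyclic group $\Omega_i$ with $|\Omega_i|\approx2^{nh(\{i\})}$. Write $\Omega_T=\prod_{i\in T}\Omega_i$. Then

$$\rho_T:=|A_T|/|\Omega_T|\approx2^{-n(h([N])-h(\bar T))}.\tag{3}$$

Let $B$ be a type class whose type is supported in the support of $\mu$ and tends to $\mu$. Every $\xi_S\in B_S$ has $\approx2^{n(h([N])-h(S))}$ extensions in $B$, and $\mu_S^{\otimes n}(\xi_S)\approx2^{-nh(S)}$.

**Step 2: cover the noise space.** By (3), we can choose an integer $K=2^{O(\delta n)}$ with $K|B|\rho_{[N]}\ge2^{\delta n}$. For each $j\in B\times[K]$, draw an independent uniform shift $v_j\in\Omega_{[N]}$. A given point lies in no translate $A+v_j$ with probability at most $\exp(-2^{\delta n})$.

For each mask $S$, define the lists

$$\mathcal L_S(\xi_S,u_{\bar S})=\{j=(\xi',k):\ \xi'_S=\xi_S,\ u_{\bar S}\in(A+v_j)_{\bar S}\}.$$

By (3), each list size is binomial with mean at most $2^{O(\delta n)}$. Choose $L=2^{O(\delta n)}$ larger than both $2^{\delta n}$ and six times every such mean. By Chernoff's bound, a list has more than $L$ elements with probability at most $2^{-L}$.

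There are only $2^{O(n)}$ points and lists. We can therefore fix shifts such that the translates cover $\Omega_{[N]}$ and every list has size at most $L$.

**Step 3: generate the sites.** Quantize each Gaussian token $z_i$ to a uniform $u_i\in\Omega_i$. Let $j(u)$ be the first index whose translate contains $u$, and let $\xi(u)\in B$ be its first component.

Given $u_{\bar S}$, each translate has probability at most $\rho_{[N]}/\rho_{\bar S}\approx2^{-nh(S)}$. Only indices in $\mathcal L_S(\xi_S,u_{\bar S})$ can produce $\xi_S$. Hence

$$\mathbb P\big(\xi(u)_S=\xi_S\mid z_{\bar S}\big)\le2^{O(\delta n)}\mu_S^{\otimes n}(\xi_S).\tag{4}$$

**Step 4: make all orders agree.** Form a tag that records, for every $S$, the position of $j(u)$ in $\mathcal L_S(\xi(u)_S,u_{\bar S})$. It fits in $r=\lceil C_1\delta n\rceil$ bits for some $C_1=C_1(\mu)$.

For each token $i$, append $r$ sites that spell the tag, using two support points of $\mu$ that differ in coordinate $i$. Call the resulting image $F(\mathbf z)$. It has $n'=n+Nr$ sites. Padding with a bounded number of fixed support points covers every large $n'$.

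Any clean token reveals the tag. So for nonempty $S$, the state $(F(\mathbf z)_S,z_{\bar S})$ determines $j(u)$ and then $F(\mathbf z)$. For empty $S$ the state is $\mathbf z$ itself. Thus, for $S\subseteq S'$, the rule

$$(F(\mathbf z)_S,z_{\bar S})\longmapsto(F(\mathbf z)_{S'},z_{\overline{S'}})$$

is well defined and local. Extend it to other inputs by the identity. Every autoregressive schedule started from $\mathbf z$ returns $F(\mathbf z)$.

The appended sites have probability at least $2^{-O(\delta n)}$ under the data law. Together with (4), this bounds the density of $\mathbf y^S$ with respect to $p_{\mathbf t(S)}$ by $2^{O(\delta n)}$. So the cost is $O(\delta n')$, and letting $\delta\to0$ proves the first case.

Finally, $h^*$ is always a polymatroid, by submodularity of $h$. By (F2), the first case therefore holds for $N\le3$. By C.1 it does not hold for $\mu_0$. ∎

## D Proof of Theorem 3

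For the independence claims, it suffices to show that each token is independent of the others. We therefore merge the others into a single second token. We also use that if noisy versions of two tokens, with positive signal coefficients, are independent, then so are the clean tokens. This follows by dividing their characteristic function by that of the noise.

### D.1 Finite support

Take $\tau\in\mathcal T\cap(0,1)$ and write $X_{(1,1)\to(\tau,0)}(z_1,z_2)=(W,x_2)$. By consistency and locality, the routes through $(\tau,1)$ and $(1,0)$ pass almost surely through $(W,z_2)$ and $(z_1,x_2)$. Hence there are Borel functions with

$$x_2=F(z_1,z_2)=G(W,z_2),\qquad W=g(z_1,x_2).$$

The marginal condition makes $x_2$ independent of $z_1$, and $W$ independent of $z_2$. In particular,

$$\pi(b|w):=\varphi\{z_2:G(w,z_2)=b\}$$

is the conditional law of $x_2$ given $W=w$.

Fix a value $b$ of probability $p_b>0$. For almost every $z_1$, the set $\{z_2:F(z_1,z_2)=b\}$ has measure $p_b$. Up to a null set it lies in $\{z_2:G(g(z_1,b),z_2)=b\}$. Therefore

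$$\pi\big(b\mid g(z_1,b)\big)\ge p_b\quad\text{almost surely}.$$

Now $g(z_1,b)$ has the law of $W$ given $x_2=b$, which has an everywhere positive density. So $\pi(b|w)\ge p_b$ for almost every $w$. Summing over $b$ forces equality. Thus $W$ is independent of $x_2$, and the clean tokens are independent.

Conversely, suppose the tokens are independent. Each noisy marginal is atomless, so it can be transported by a Borel map to the marginal at the next lower grid time. Composing these maps token by token gives a joint flow map. ∎

### D.2 Smooth maps

Say that $P(s,u)$ has *finite rank* if it is a finite sum of products $a_k(s)b_k(u)$. Products of such functions have finite rank.

> **Lemma 5.** Let $P:[0,1]^2\to(0,\infty)$ be continuous. If $P$ and $1/P$ have finite rank, then $P(1,1)P(0,0)=P(1,0)P(0,1)$.

*Proof.* The functions $P(s,\cdot)^{\pm1}$ span a finite-dimensional space, so the $\mathbb C$-algebra $\mathcal R$ that they generate is finitely generated. It has finitely many minimal primes $\mathfrak p_j$. Let $E_j\subseteq[0,1]$ be the common zero set of $\mathfrak p_j$. These sets cover $[0,1]$, since the kernel of each evaluation is a prime ideal.

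Fix $u,u'\in E_j$. The ratio $P(s,u)/P(s,u')$ depends only on the class of $P(s,\cdot)$ in $(\mathcal R/\mathfrak p_j)^\times/\mathbb C^\times$. This group is countable by (F5). The ratio is continuous in $s$, so it is constant in $s$.

It follows that $P(1,u)/P(0,u)$ is constant on each $E_j$. It is continuous and takes finitely many values, so it is constant on $[0,1]$. ∎

*Proof of part (b).* Let $s\in[0,1]$ move the first token linearly from its upper to its lower time. Let $u\in[0,1]$ do the same for all the others, and write $p_{s,u}$ for the corresponding density.

Consistency holds everywhere, since the maps are continuous and the densities are positive. With locality, it shows that the state reached from $\mathbf z$ at the upper corner has the form $Z=(Z_1(s,\mathbf z),Z_2(u,\mathbf z))$. Fix $\mathbf z$ and put

$$P(s,u)=p_{s,u}\big(Z_1(s,\mathbf z),Z_2(u,\mathbf z)\big).$$

This function is positive and continuous. It has finite rank because $p$ is a finite mixture of products.

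The determinant $J(s,u)=\det D_{\mathbf z}Z$ also has finite rank, by Laplace expansion along the rows of the first token. The change of variables formula gives $P\,|J|=p_{0,0}(\mathbf z)$. Hence $1/P=PJ^2/p_{0,0}(\mathbf z)^2$ has finite rank.

Apply Lemma 5, take logarithms, and average over $\mathbf z\sim p_{0,0}$. The differential entropies at the four corners are finite, since the densities are bounded and have finite second moments. We find that their alternating sum is zero.

Let $(A',B')\sim p_{1,1}$ be the cleaner pair, and obtain $(A,B)\sim p_{0,0}$ from it by further independent noising. The single-token entropies cancel in the alternating sum, so

$$0=I(A';B')-I(A;B')-I(A';B)+I(A;B)=I(A';B'\mid A,B).$$

The last equality is the chain rule for the Markov chain $A-A'-B'-B$.

The conditional density of $(A',B')$ given $(A,B)$ is $p_{1,1}$ times a positive function of $A'$ and a positive function of $B'$. It factorizes, so $p_{1,1}$ factorizes as well. Hence the clean tokens are independent. ∎

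### D.3 Continuous densities

We construct an array $V=(V_{i,t})_{i\le N,\,t\in\mathcal T}$ such that each state $V_{\mathbf t}=(V_{i,t_i})_i$ has law $p_{\mathbf t}$ and determines the whole array. Write $[V]_k=\lfloor2^kV\rfloor$, coordinatewise.

**Step 1: fair digits.** Start from $V_{i,t}=\alpha_tx_i+\sigma_t\epsilon_{i,t}$ with independent noises. This array has a continuous density $g$.

Let $g_k$ be the function equal to the infimum of $g$ on each dyadic cube of side $2^{-k}$, and put $g_{-1}=0$. Then $g=\sum_{k\ge0}(g_k-g_{k-1})$ is a mixture. Let $\kappa$ be its random index, and choose $k_1$ with $\mathbb P(\kappa\le k_1)>0$.

We modify $V$ in stages, keeping the following true at the start of stage $m$:

- Every $V_{\mathbf t}$ has law $p_{\mathbf t}$.
- Given $\kappa$ and $[V]_{\max(\kappa,k_m)}$, all later binary digits are independent and fair.

**Step 2: write the array into one state.** Each stage serves one time vector $\mathbf t$, and every time vector is served infinitely often. At stage $m$ we act only on the event $E=\{\kappa\le k_m\}$. Put $A=[V]_{k_m}$ and $B=[V_{\mathbf t}]_{k_m}$.

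Given $B$, partition $[0,1]$ into intervals with lengths $\mathbb P(A=\cdot\mid B,E)$. Draw $\zeta$ uniformly from the interval of the actual $A$. Then $\zeta$ is uniform given $(B,E)$. Choose $r\ge1$ so large that $B$ and the first $r$ digits of $\zeta$ identify $A$, except with probability $2^{-m}$.

Draw $N$ strings of $r$ bits uniformly, subject to their XOR being those digits. Write the $i$-th string into digits $k_m+1,\dots,k_m+r$ of the first coordinate of $V_{i,t_i}$. Put $k_{m+1}=k_m+r$.

Given $(B,E)$, the $N$ strings are independent and uniform, so the law of $V_{\mathbf t}$ is unchanged. Any other state contains at most $N-1$ of the strings. These are independent and uniform even given $(A,E)$, so its law is also unchanged. Later digits are untouched, and both properties persist.

**Step 3: pass to the limit.** Stages from $m$ onward change only digits beyond $k_m$. So the arrays converge, and each limiting state has law $p_{\mathbf t}$. These laws have densities, so binary expansions are almost surely unique.

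Almost surely $\kappa\le k_m$ for all large $m$, and by the Borel–Cantelli lemma only finitely many identifications fail. Thus $V_{\mathbf t}$ recovers $[V]_{k_m}$ at every sufficiently late stage serving $\mathbf t$. Consequently $V=\Psi_{\mathbf t}(V_{\mathbf t})$ almost surely, for a Borel map $\Psi_{\mathbf t}$.

Let $X_{\mathbf t\to\mathbf s}$ keep token $i$ when $s_i=t_i$, and otherwise return entry $(i,s_i)$ of $\Psi_{\mathbf t}$. This map is local and sends $V_{\mathbf t}$ to $V_{\mathbf s}$ almost surely. The marginal and consistency conditions follow. ∎
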